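# The Cost of an Unknown Comparison Size in Granularity-Change Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

In traditional caching, LRU has the optimal deterministic competitive ratio against every offline cache size at once. In Granularity-Change Caching, a miss may load any subset of a block of $B$ items at unit cost. Beckmann, Gibbons, and McGuffey observed that their policy for this problem must be retuned for each offline size $h$. We prove that some dependence on $h$ is unavoidable for deterministic policies, and we determine its cost up to constant factors.

Our measure is the *excess ratio*, the competitive ratio minus one. For block size $B\ge2$ and online cache size $k\ge2B$, every deterministic policy has, at some $h$, an excess ratio $\Omega(\sqrt{\log(k/B)})$ times the best deterministic one for that $h$. A simple policy matches this bound. The bound follows from a tight tradeoff between small and large offline sizes. Against oblivious adversaries the tradeoff disappears: one randomized policy comes arbitrarily close to the best randomized ratio at every $h$. Finally, for convex inverse locality functions, we find the exact optimal deterministic fault rate in the locality model that was proposed to avoid choosing $h$.

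## 1 Introduction

A cache is usually backed by a level of storage that works in larger blocks, so one miss can bring in many items for the price of one. Beckmann, Gibbons, and McGuffey [2] model this as the *Granularity-Change (GC) Caching Problem*. This paper asks whether one GC policy can be near-optimal against all offline cache sizes simultaneously.

***Why does the comparison size matter?*** Competitive analysis compares an online cache of size $k$ with an optimal offline cache of size $h\le k$. The size $h$ exists only in the analysis, so a designer has no value to tune for. In traditional caching this is harmless, because LRU attains the optimal deterministic ratio $k/(k-h+1)$ for every $h$ [8].

The Item-Block Layered Partitioning (IBLP) policy of [2] behaves differently. It divides the cache between items and whole blocks, and the division that minimizes its bound depends on $h$. Its authors identify this dependence as a new issue in caching. Their evidence concerns particular policies, which leaves open whether a better policy could avoid it.

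***What does prior work say?*** For one given $h$, the bounds of [2] are within a constant factor of each other in the regimes studied there. Coester, Levin, Naor, and Talmon [4] prove randomized lower bounds for the same model, which they call block-aware caching with fetching costs. Each of these lower bounds concerns a single offline size. To our knowledge, no earlier bound relates a GC policy's ratios at two sizes.

A natural approach is to combine policies tuned for different sizes. Fiat et al. [5] combine two paging algorithms deterministically at the cost of a factor of two in each ratio. That factor erases any guarantee of the form $1+\varepsilon$. Blum and Burch [3] show that randomized combination can be almost lossless, and we use their idea in Section 5.

***Contributions.*** We measure a policy at size $h$ by its *penalty*. Up to absolute constants, this is its excess ratio divided by the best excess ratio of a deterministic policy designed for $h$. For $B\ge2$ and $k\ge2B$ we show the following.

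1. For suitable pairs of sizes $h$ and $k-\Delta$, the two penalties of any deterministic policy have product $\Omega(\log(k/\Delta))$ (Theorem 2 and Corollary 3). This is our main result.
2. A simple policy matches this tradeoff. The least possible maximum penalty is therefore $\Theta(\sqrt{\log(k/B)})$, which is unbounded even when $B=2$ (Theorems 4 and 5).
3. Randomized policies face no such tradeoff against oblivious adversaries (Theorem 6).
4. In the locality model of [2], with convex inverse locality functions, LRU on items or LRU on blocks is exactly optimal among deterministic policies (Theorem 7).

| Requirement | Traditional, deterministic | GC, deterministic | GC, randomized |
|---|---|---|---|
| One given $h$ | $1$ | $\Theta(1)$ | $O(1)$ |
| All $h$ at once | $1$ | $\Theta(\sqrt{\log(k/B)})$ | $O(1)$ |

*Table 1: The best achievable penalty.*

The unbounded factor multiplies the excess ratio. For the full ratio, the loss is at most a constant factor (Section 4.3).

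## 2 The Model

Items have unit size and are partitioned into an unlimited supply of blocks with $B$ items each. A cache starts empty and serves a trace of requests. A request for a cached item is free. Any other request is a *miss* and costs one. On a miss, the cache loads a subset of the requested item's block that includes the item, and it may evict any other items.

Let $A(\sigma)$ be the cost of an online policy $A$ of size $k$ on trace $\sigma$. Let $\mathrm{OPT}_h(\sigma)$ be the optimal offline cost with size $h$. The policy is *$c$-competitive against $h$* if $A(\sigma)\le c\,\mathrm{OPT}_h(\sigma)+\beta$ for all $\sigma$, where $\beta$ does not depend on $\sigma$. Write $R_A(h)$ for the infimum of such $c$.

**Definition 1.** For $2\le h\le k$, the *penalty* of $A$ at $h$ is
$$\lambda_A(h)=\frac{R_A(h)-1}{e(h)},\qquad\text{where}\qquad e(h)=\frac{B(h-1)}{k-h+B}.$$

For $B=1$, the quantity $e(h)$ is exactly the optimal deterministic excess ratio. For $B\ge2$, Theorem 5(i) shows that it is optimal up to absolute constants.

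***Assumptions.*** From now on $B\ge2$, $k\ge2B$, and $2\le h\le k$. Policies are deterministic except in Section 5. All constants hidden by asymptotic notation are absolute, and we do not optimize them.

***Eager schedules.*** An *eager* schedule may load any subset of any one block at any moment for unit cost, and may evict at any moment. It must respect its size and hold each item when that item is requested. The usual lazy simulation shows that this freedom gives no advantage.

**Lemma 1.** *An eager schedule can be converted online into an ordinary one with the same size and no greater cost.*

*Proof.* On a miss in block $b$, let $V$ be the eager schedule's contents as it serves that request. Evict everything outside $V$ and load $V\cap b$.

Between two consecutive misses in $b$, the eager schedule must load from $b$. Otherwise the second missed item was in the eager cache throughout, so the simulation held it after the first miss and never evicted it. The eager schedule also loads from $b$ by the time of the first miss in $b$. Each miss is thus charged to a different eager load. ∎

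## 3 Competitive Lower Bound

We begin with one comparison size. We then build a single trace that is measured against two.

### 3.1 One Comparison Size

The following bound is the construction of [2, Theorem 4], rounded so that no divisibility assumption is needed.

**Theorem 1.** *Every deterministic policy $A$ has $\lambda_A(h)\ge1/2$.*

*Proof.* Let $q=\lceil(k-h+2)/B\rceil\le2(k-h+B)/B$. Start with any set $O$ of $h-1$ items and repeat these steps.

1. Request one item from each of $q$ unused blocks. These blocks and $O$ together contain at least $k+1$ items, which we call candidates.
2. Request a candidate absent from $A$'s cache. Do this $h-1$ times.
3. Replace $O$ by a set of $h-1$ candidates that includes those requested in step 2.

The policy misses $q+h-1$ times per repetition. An eager schedule of size $h$ that holds the old $O$ can assemble the new $O$ during its $q$ loads in step 1. It then pays nothing in step 2. Hence $R_A(h)-1\ge(h-1)/q\ge e(h)/2$. ∎

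### 3.2 Two Comparison Sizes

To compete with an offline cache of size $k-\Delta$, a policy must repeatedly accumulate a working set of nearly $k$ items. When only $x$ slots lie outside this set, it has room for the spare halves of only $O(x/B)$ blocks. A small offline cache can then gain $h-1$ hits each time the working set grows by $O(x/B)$ items.

As $x$ falls from $k$ to about $\Delta$, these gains sum to $\Omega(Bh\log(k/\Delta))$. We must also keep the trace cheap for the large offline cache. To do so, we confine the working set to $O(k/B)$ blocks, which lets that cache fetch the spare items in batches.

**Theorem 2.** *Let $\Delta$ be an integer with $(Bhk^2)^{1/3}\le\Delta\le k/9$. If a deterministic policy is $c$-competitive against $h$ and $c'$-competitive against $H=k-\Delta$, then*
$$(c-1)\,c'\ \ge\ \frac1{528}\cdot\frac{B(h-1)}{k}\cdot\frac{Bk}{\Delta}\cdot\ln\frac k\Delta .$$

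*Proof.* Call the policy $A$.

**Parameters.** Since $\Delta k^2\ge\Delta^3\ge Bhk^2$, we have $\Delta\ge Bh$. Put
$$r=\Big\lfloor\frac B3\ln\frac k{2\Delta}\Big\rfloor .$$
The expression inside the floor is at least $\frac23\ln4.5>1$, so $r$ is at least half of it. Also $\ln(k/2\Delta)\ge\frac12\ln(k/\Delta)$. Therefore
$$r\ge\frac B{12}\ln\frac k\Delta,\qquad (h-1)r\le\frac{Bhk}{\Delta}\le\frac{\Delta^2}{k}.\tag{1}$$

Define
$$x_0=2\Delta,\qquad m_i=\lfloor2x_i/B\rfloor+h-1,\qquad x_{i+1}=x_i+m_i .$$
As $h\le x_i/B$, we have $x_{i+1}\le(1+3/B)x_i$. Thus $x_r\le2\Delta\exp(3r/B)\le k$.

Split every block into a *front* of $s=\lfloor B/2\rfloor\ge B/3$ items and a *back* of at least $B/2$ items.

**The trace.** We maintain a *pool* $P$ of front items, initially empty, and a working set $S\subseteq P$. We use two operations.

- To *settle*, request items of $S$ that are absent from $A$'s cache until $A$ holds all of $S$.
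- To *reveal*, first settle. Then request an item of $P$ absent from $A$'s cache and add it to $S$. We also call this last request a reveal.

The trace has $T$ phases, each built as follows.

1. While $|P|\le k$, add the front of an unused block to $P$ and call that block *live*. Set $S=\emptyset$.
2. Reveal $k-x_r$ times.
3. For $i=r-1,\dots,0$, perform the following *round*.
   - Reveal $m_i$ times, so that $|S|=k-x_i$.
   - If these reveals touched more than $\lfloor2x_i/B\rfloor$ blocks, make $h-1$ *probes*. Before each probe, settle. The probe requests a back item, absent from $A$'s cache, from one of those blocks.
4. Set $P=S$. Then *retire* every live block with at most $s/2$ items in $P$: remove its items from $P$ and stop calling it live.

We check that each operation is possible. We always have $|S|\le k-2\Delta\le H$. If settling never ended, $A$ would pay without bound while $\mathrm{OPT}_H$ stayed bounded, contradicting competitiveness.

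After step 1 we have $k+1\le|P|\le k+s$. A reveal therefore finds an absent item, and that item is outside $S$ because we have just settled.

At a probe in round $i$, the policy holds $S$ and at most $x_i$ other items. The round's reveals touched more than $2x_i/B$ blocks, whose backs contain more than $x_i$ items. None of these items is in $S$, so one of them is absent.

Every request is a miss for $A$. Its cost is therefore the length $N$ of the trace.

**The small offline cache.** We designate $h-1$ requests in each round. If the round has probes, designate them. Otherwise its $m_i$ reveals touch at most $\lfloor2x_i/B\rfloor$ blocks. At least $h-1$ of them are then not the round's first reveal in their block, and we designate $h-1$ of those. In both cases, every designated request comes after the round's first reveal in its block, and that reveal is not designated.

An eager schedule makes one load for each undesignated request. At a round's first reveal in a block, this load also brings in the items of the round's designated requests in that block. Those items stay until the round ends. Every other item is evicted right after use. The schedule needs at most $h$ slots and serves designated requests for free. By Lemma 1,
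$$\mathrm{OPT}_h\le N-(h-1)rT.\tag{2}$$

**The large offline cache.** Outside step 4, each live block has more than $s/2$ items in $P$. The number of live blocks is thus at most $2(k+s)/s\le8k/B$.

Setting $P=S$ discards at most $2\Delta+s\le3\Delta$ items per phase. A block retires only after losing at least $s/2\ge B/6$ items in this way. So the total number $U$ of blocks ever added satisfies
$$U\le\frac{18\Delta T}{B}+\frac{8k}{B}.$$

We describe an eager schedule with two regions, of sizes $k-2\Delta$ and $\Delta$.

Throughout each phase, the first region holds that phase's final set $S$, which serves all front requests. Each item of this set belongs either to the previous phase's final set or to a block just added in step 1. The region therefore needs at most $U$ loads in total.

The second region serves probes. Cut the sequence of all probes into consecutive batches of $\Delta$, the last possibly shorter. By (1), there are at most $\Delta T/k+1$ batches. Just before a batch's first probe, empty the region and load all items of the batch, using one load per block.

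Each such block is either live at the batch's first probe or added before its last probe. There are at most $8k/B$ blocks of the first kind per batch. There are at most $U$ of the second kind over all batches. Adding the costs of both regions gives
$$\mathrm{OPT}_H\le2U+\Big(\frac{\Delta T}k+1\Big)\frac{8k}B\le\frac{44\Delta T}B+\frac{24k}B.\tag{3}$$

**Combining the comparisons.** Theorem 1 gives $c>1$. By (2), we have $N\le c\,(N-(h-1)rT)+\beta$, so
$$(h-1)rT\le(c-1)N+\beta .$$
By (3), we have $N\le44c'\Delta T/B+\beta'$, where $\beta'$ does not depend on $T$. Substituting and letting $T\to\infty$ gives
$$(c-1)c'\ge\frac{B(h-1)r}{44\Delta}.$$
The lower bound on $r$ in (1) completes the proof. ∎

### 3.3 Analysis and Discussion

Up to constants, the two middle factors in Theorem 2 are the bounds of Theorem 1 at $h$ and at $H$. The logarithm is the additional cost of meeting both guarantees with one policy.

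**Corollary 3.** *Let $A$ be any deterministic policy.*

*(a) For $h$ and $\Delta$ as in Theorem 2,*
$$\lambda_A(h)\,\lambda_A(k-\Delta)\ge\frac{\ln(k/\Delta)}{2112}.$$

*(b) For every $h\le k/B$ there is a size $H\ge8k/9$, independent of $A$, with*
$$\lambda_A(h)\,\lambda_A(H)\ge\frac{\ln(k/(Bh))}{12672}.$$

*Proof.* For (a), put $H=k-\Delta$. Since $B\le\Delta\le k/9$, we have $e(H)\ge2$. Theorem 1 then gives $R_A(H)\ge2$, so $R_A(H)\le2(R_A(H)-1)$. Now apply Theorem 2, using $e(h)\le2B(h-1)/k$ and $e(H)\le Bk/\Delta$.

For (b), let $u=k/(Bh)$. If $u<18^3$, take $H=k$ and use Theorem 1. Otherwise take $\Delta=\lceil ku^{-1/3}\rceil\le2ku^{-1/3}\le k/9$. Then $\ln(k/\Delta)\ge\frac16\ln u$, and (a) applies. ∎

The corollary covers all deterministic policies, including those that repartition adaptively, load partial blocks, or remember the whole trace.

## 4 Competitive Upper Bound

### 4.1 Policy Description

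The lower bound exploits the periods when a policy is nearly full of requested items. Our policy, *Shrinking-Window Flush* (SWF), controls how often such periods occur. It starts from flush-when-full [7] and uses the idle space for recently missed blocks. The use of separate item and block space comes from IBLP. Here the boundary between the two moves.

A *phase of length $L\le k$* consists of $L$ consecutive misses, on items $z_1,\dots,z_L$. Let $w_i=\lfloor(k-i)/B\rfloor$. After miss $i$, the cache holds exactly

- the items $z_1,\dots,z_i$, and
- the whole block of each $z_j$ with $j\ge1$ and $i-w_i<j\le i$.

Hits change nothing. The contents occupy at most $i+Bw_i\le k$ slots. Since $i-w_i$ increases with $i$, a miss loads only from the requested block. The previous phase's contents are discarded at the first miss of the new phase.

The policy $\mathrm{SWF}(\rho,d)$ has integer parameters $\rho\ge1$ and $0\le d\le k/2$. It runs in *epochs*. An epoch has $2(\rho-1)$ *short* phases of length $\lfloor k/2\rfloor$, followed by one *long* phase of length $k-d$. The number $M$ of misses in an epoch satisfies $\rho k/2\le M\le\rho k$.

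### 4.2 The Upper Bound

***Our analysis technique.*** As in [2], we charge the optimal cache for the space and time needed to obtain a hit. We will weight each time step by the scarcity of SWF's free space.

Fix a complete phase and an optimal schedule of size $h$. The items $z_1,\dots,z_L$ are distinct. If $z_i$ and $z_j$ share a block and $i<j$, that block has left the window by miss $j-1$. Hence
$$j-i\ \ge\ g_j:=w_{j-1}+1,\qquad\frac{k-j+1}B<g_j\le\frac{k-j+1}B+1.\tag{4}$$

Let $t_i$ be the position of miss $i$ in the trace. Let $o$ be the number of optimal loads in $[t_1,t_L]$.

Call miss $j$ *inherited* if the optimal schedule makes no load from $z_j$'s block in $[t_1,t_j]$. Such items were all in its cache just before $t_1$, so at most $h$ misses are inherited. Assign every other miss to the last such load. The first miss assigned to a load is its *leader*, and the rest are its *followers*. There are at most $o$ leaders.

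If follower $j$ has leader $i$, then $z_j$ is in the optimal cache after each of the requests at $t_i,\dots,t_{j-1}$. We say that $j$ *waits* at steps $i,\dots,j-1$. Because the missed items are distinct, at most $h$ followers wait at any step.

**Lemma 2.** *If $Bh\le k$, then*
$$L-o\le2Bh\Big(1+\ln\frac k{\max\{Bh,\,k-L\}}\Big).$$

*Proof.* Put $y=\max\{Bh,k-L\}$. At most $Bh$ misses have index above $k-y$.

Give step $v$ the weight $1/(k-v)$. By (4), a follower $j\le k-y$ waits at each of the $g_j$ steps before $j$. Each such step $v$ satisfies
$$k-v\le(k-j+1)(1+1/B)\le\tfrac32Bg_j .$$
The follower thus collects weight at least $2/(3B)$. Together, these followers collect at most
$$h\sum_{v=1}^{k-y-1}\frac1{k-v}\le h\ln\frac ky .$$
Hence $L\le h+o+Bh+\frac32Bh\ln(k/y)$, which implies the claim. ∎

**Lemma 3.** *If $h\le k/8$, every short or long phase has $o\ge\min\{k/12,\ k^2/(288Bh)\}$.*

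*Proof.* Consider only the first $\lfloor k/2\rfloor\ge k/3$ misses. Among them, (4) shows that misses in the same block are at least $k/(2B)$ steps apart.

Suppose load $a$ has $f_a$ followers among these misses. Its $n$th follower waits at least $nk/(2B)$ steps. The total waiting is at most $hk/2$, so $\sum_af_a^2\le2Bh$. By Cauchy–Schwarz, there are at most $\sqrt{2Bho}$ followers. Therefore
$$o+\sqrt{2Bho}\ge k/3-h\ge k/6 .$$
One of the two terms on the left is at least $k/12$. ∎

**Theorem 4.** *The policy $A=\mathrm{SWF}(\rho,d)$ satisfies the following bounds.*

*(a) If $Bh\le k/100$, then*
$$R_A(h)\le1+\frac{32Bh}k\Big(1+\frac1\rho\ln\frac k{\max\{Bh,d\}}\Big).$$

*(b) If $h\le k/8$, then $R_A(h)\le\max\{12,\ 288Bh/k\}$.*

*(c) If $h\le k-d$, then $R_A(h)\le\rho k\big/\lceil(k-d-h+1)/B\rceil$.*

*Proof.* The last two epochs go into the additive constant.

For (a), let $\ell$ denote the logarithm in the bound. By Lemma 2, $L-o$ is at most $4Bh$ in a short phase and at most $2Bh(1+\ell)$ in a long one. The optimal cost in an epoch is thus at least $M-D$, where $D=8Bh\rho+2Bh\ell$. With $u=k/(Bh)\ge100$,
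$$\frac DM\le\frac{16+4\ell/\rho}u\le\frac{16+4\ln u}u\le\frac12 .$$
The ratio is therefore at most $M/(M-D)\le1+2D/M$, which gives (a).

Part (b) follows from Lemma 3, because a phase has at most $k$ misses.

For (c), take a long phase together with the next miss, at position $t_{L+1}$. These $L+1$ misses are on distinct items. After $t_1$, the optimal cache holds $z_1$ and at most $h-1$ of the other $L$ items. It must therefore make at least $\lceil(L-h+1)/B\rceil$ loads in $(t_1,t_{L+1}]$. These intervals are disjoint for different epochs, and each epoch costs SWF at most $\rho k$. ∎

### 4.3 Applying the Bound

We can now match the lower bounds.

**Theorem 5.** *The following hold for deterministic policies.*

*(i) For each $h$, the least penalty at $h$ is $\Theta(1)$.*

*(ii) The least value of $\max_{2\le h\le k}\lambda_A(h)$ is $\Theta\big(\sqrt{\log(k/B)}\big)$.*

*(iii) Let $\Lambda\ge32$ and $h\le k/(4B)$. Among policies with penalty at most $\Lambda$ at every size from $k/2$ to $k$, the least penalty at $h$ is*
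$$\Theta\Big(1+\frac1\Lambda\log\frac k{Bh}\Big).$$

*(iv) Let $\Lambda\ge8$, and let $h$ and $\Delta$ be as in Theorem 2. Among policies with penalty at most $\Lambda$ at $k-\Delta$, the least penalty at $h$ is*
$$\Theta\Big(1+\frac1\Lambda\log\frac k\Delta\Big).$$

*Proof.* All four lower bounds follow from Theorem 1 and Corollary 3. For (ii), apply Corollary 3(b) with $h=2$.

For the upper bounds, first take $A=\mathrm{SWF}(\rho,0)$. If $h\le k/8$, then $e(h)\ge Bh/(3k)$. Parts (a) and (b) of Theorem 4 give
$$\lambda_A(h)=O\Big(1+\frac1\rho\max\Big\{0,\ln\frac k{Bh}\Big\}\Big).$$
If $h>k/8$, then $h-1>k/16$, and part (c) gives
$$R_A(h)\le\frac{2\rho Bk}{k-h+B}\le32\rho\,e(h).$$
So $\lambda_A(h)\le32\rho$ in this range.

For (i), take $\rho=\lceil\ln k\rceil$ when $h\le k/8$, and $\rho=1$ otherwise. For (ii), take $\rho=\lceil\sqrt{\ln(k/B)}\rceil$. For (iii), take $\rho=\lfloor\Lambda/32\rfloor$.

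For (iv), take $\rho=\lfloor\Lambda/8\rfloor$ and $d=\lfloor\Delta/2\rfloor$. Part (c) bounds the ratio at $k-\Delta$ by $2\rho Bk/\Delta$, and $e(k-\Delta)\ge Bk/(4\Delta)$. The penalty there is thus at most $\Lambda$. Since $Bh\le\Delta^3/k^2\le k/729$, part (a) applies and gives the bound at $h$. ∎

Part (i) is essentially known from [2] in the regimes considered there. The other parts describe the cost of serving several sizes.

***The cost in memory.*** Suppose we want ratio $1+\varepsilon$ against size $h$, for small $\varepsilon$. By (i), the required cache size is $\Theta(Bh/\varepsilon)$. Now also require penalty at most $32$ against all sizes from $k/2$ to $k$. By (iii), the required size becomes
$$\Theta\Big(\frac{Bh}\varepsilon\log\frac1\varepsilon\Big).$$

***The full ratio.*** Theorem 4 shows that $\mathrm{SWF}(1,0)$ has ratio $O(1+e(h))$ for all $h$, because $(1+\ln u)/u\le1$ for $u\ge1$. Its full ratio is thus within a constant factor of the deterministic optimum at every size. An unbounded separation like Theorem 5(ii) therefore cannot hold for the full ratio.

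## 5 Analysis of Randomized Policies

Section 6 of [2] argues informally that randomization leaves the dependence on $h$ in place. Particular randomized policies may well change rank as $h$ varies, but we show that one policy is nearly best at every size. The proof applies the combination method of Blum and Burch [3], with the switching rule of Geulen, Vöcking, and Winkler [6].

For randomized policies, define $R_A(h)$ using expected cost on traces fixed in advance. Let $R^{\mathrm{rand}}(h)$ be its infimum over all randomized policies of size $k$.

**Theorem 6.** *For every $k$, $B$, and $\eta>0$, some randomized policy $A$ has $R_A(h)\le(1+\eta)R^{\mathrm{rand}}(h)$ for all $2\le h\le k$.*

*Proof.* Fix a small $\theta\in(0,1)$. For each $h$, simulate a policy $A_h$ that is $(1+\theta)R^{\mathrm{rand}}(h)$-competitive against $h$. Condition on the random choices of these policies. Give weight $(1-\theta)^m$ to a policy that has missed $m$ times, and let $p_t$ be the normalized weights before request $t$.

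An eager schedule copies one simulated policy, initially chosen uniformly. When that policy misses on request $t$, the schedule serves the request and then, with probability $\theta$, redraws its policy from $p_{t+1}$.

Let $a_t(h)\in\{0,1\}$ indicate a miss of $A_h$, and let $q_t=\sum_hp_t(h)a_t(h)$. We have
$$p_t(h)(1-\theta a_t(h))+\theta q_t\,p_{t+1}(h)=p_{t+1}(h).$$
By induction, the policy copied at request $t$ has distribution $p_t$. A redraw costs at most $k$ loads, so the expected cost is at most $(1+\theta k)\sum_tq_t$.

Request $t$ multiplies the total weight by $1-\theta q_t$. Thus $(1-\theta)^{A_h(\sigma)}\le k\exp(-\theta\sum_tq_t)$ for every $h$, and so
$$\sum_tq_t\le\frac{A_h(\sigma)}{1-\theta}+\frac{\ln k}\theta .$$
Remove the conditioning and apply Lemma 1. The resulting ratio is at most $(1+\theta k)(1+\theta)R^{\mathrm{rand}}(h)/(1-\theta)$, which suffices for small $\theta$. ∎

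Taking $\eta$ small and using Theorem 5(i) gives one randomized policy with penalty $O(1)$ at every size. Its additive constant may be large. By Theorem 5(ii), no deterministic policy achieves this as $k/B$ grows, whatever its additive constant.

## 6 Beyond Competitive Ratios

To avoid choosing $h$, the authors of [2] extend the locality model of Albers, Favrholdt, and Giel [1]. Functions $f(n)$ and $g(n)$ bound the numbers of distinct items and blocks in a window of $n$ requests. For polynomial locality of degree $p$, the bounds in [2] leave a gap as large as $B^{1-1/p}$. We close that gap.

We work with the inverse functions $F=f^{-1}$ and $G=g^{-1}$. Assume that they are integer-valued, strictly increasing, and convex on $\{2,3,\dots\}$, with $F(2)=G(2)=2$.

A trace is *local* if every window with $j\ge2$ distinct items has length at least $F(j)$, and every window with $j\ge2$ distinct blocks has length at least $G(j)$. A policy's *fault rate* is the limit superior, as $n\to\infty$, of its largest fraction of misses on local traces of length $n$.

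The lower bound packs the adversary's items into as few blocks as possible. It then slows the trace until both constraints hold.

**Theorem 7.** *Under these assumptions, with $\kappa=\lfloor k/B\rfloor$, the least fault rate of a deterministic policy is*
$$\min\Big\{\frac{k-1}{F(k+1)-2},\ \frac{\kappa-1}{G(\kappa+1)-2}\Big\}.$$

*Proof.* The upper bound is the argument of [1]. Take $k$ consecutive misses of LRU on items, and consider the window from the request before the first of them through the last. It contains at least $k+1$ distinct items. The first and last misses are therefore at least $F(k+1)-2$ positions apart, which gives the first term. LRU on $\kappa$ whole blocks gives the second term in the same way.

For the lower bound, let $1/\mu$ be the stated minimum, so that $\mu\ge1$. Choose $k+1$ items within $\kappa+1$ blocks. In run $i$, pick one of these items that is absent from the cache, and request it $\lfloor i\mu\rfloor-\lfloor(i-1)\mu\rfloor$ times. Each run causes a miss, so the fraction of misses is at least $1/\mu$.

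A window with $j\ge2$ distinct items or blocks meets at least $j$ runs. Its length is thus at least $\lfloor(j-2)\mu\rfloor+2$. Convexity gives $F(j)-2\le(j-2)\mu$ for $j\le k+1$, and $G(j)-2\le(j-2)\mu$ for $j\le\kappa+1$. Since $F$ and $G$ are integer-valued, the trace is local. ∎

For given $F$ and $G$, mixing the two granularities therefore never improves the worst-case deterministic fault rate.

## 7 Conclusion

The dependence on comparison size observed in [2] is inherent in deterministic GC Caching. Guarantees against small and large offline caches obey a tight product tradeoff, and serving all sizes costs a factor of $\Theta(\sqrt{\log(k/B)})$ in the excess ratio. Randomization removes this cost against oblivious adversaries. The sharp constants remain open, as does a full description of the achievable penalty functions $h\mapsto\lambda_A(h)$.
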